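# On the existence of saddle points in nonlinear second-order cone programming: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou and Chen showed that, for a second-order cone program with twice continuously differentiable data, a KKT point satisfying the second-order sufficient condition with sigma-term is a local saddle point of the augmented Lagrangian. We give a short proof under the same hypotheses, which also yields quadratic growth. It uses one algebraic inequality on the cone and one Taylor expansion of the ordinary Lagrangian. It needs no second-order tangent sets, no second subderivatives, and no derivative of the distance function. We also shorten the proof of their global theorem. That theorem assumes an objective bounded below, a bounded set of nearly feasible and nearly optimal points, and one multiplier giving a local saddle point at every point of the nonempty solution set.

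**Keywords** Second-order cone · Augmented Lagrangian · Local and global saddle points · Sigma-term · Quadratic growth

**Mathematics Subject Classification** 90C26 · 90C46

## 1 Introduction

The *second-order cone* in $\mathbb{R}^{m+1}$ consists of the vectors $z=(z_1,z_2)\in\mathbb{R}\times\mathbb{R}^m$ with $z_1\ge\|z_2\|$. Given such cones $\mathcal K_j\subset\mathbb{R}^{m_j+1}$, $j=1,\dots,J$, put $\mathcal K:=\mathcal K_1\times\cdots\times\mathcal K_J\subset\mathbb{R}^p$. We study the nonlinear second-order cone program (NSOCP)

$$\min\ f(x)\quad\text{s.t.}\quad g(x)=(g_1(x),\dots,g_J(x))\in\mathcal K,\quad h(x)=0, \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$, $g:\mathbb{R}^n\to\mathbb{R}^p$ and $h:\mathbb{R}^n\to\mathbb{R}^l$ are twice continuously differentiable.

Without convexity, the ordinary Lagrangian may have no saddle point, and augmentation is the standard remedy. For nonlinear programming, Rockafellar [12] obtained saddle points of the augmented Lagrangian from second-order sufficient conditions. For NSOCP (1), these conditions contain a curvature term, the *sigma-term*, which was computed by Bonnans and Ramírez [3]. Shapiro and Sun [14] studied augmented Lagrangians for second-order regular constraint sets, and Liu and Zhang [8] treated NSOCP under strict complementarity and nondegeneracy. Zhou and Chen [15, Theorem 2.3] proved that the KKT conditions and the second-order sufficient condition alone give a local saddle point. Their proof uses outer second-order tangent sets, the second-order expansion of the squared distance from [14], and two successive limits.

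Dolgopolik [4] later studied local and global saddle points for an axiomatic class of augmented Lagrangians. Mohammadi, Mordukhovich and Sarabi [11, Theorem 8.4] showed, for parabolically regular constraints, that second-order sufficiency is equivalent to quadratic growth of the augmented Lagrangian. The work closest to ours is that of Hang, Mordukhovich and Sarabi [6, Theorem 4.3], who proved this equivalence for the second-order cone. They compute the second subderivative of the augmented Lagrangian, relying on the twice epi-differentiability of the indicator function of the cone [5]. See [7] for composite problems, and [9] for a derivation of the sigma-term through squared slack variables under strict complementarity.

The purpose of this paper is to prove the theorem of Zhou and Chen without any second-order analysis of the augmented Lagrangian, the distance function or the indicator function. Two observations make this possible. First, the sigma-term bounds the complementarity gap from below on the *whole* cone, with no remainder (Lemma 2.2). Second, if we keep the slack variable and let the penalty parameter grow along the same sequence that approaches the KKT point, then the projection never has to be differentiated. The result is Theorem 2.1. In Section 3 the same slack variable gives the global theorem [15, Theorem 3.1] under its original boundedness and common-multiplier assumptions.

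The statements proved here are known, and our contribution is the proof. Several of its ingredients are borrowed. The slack form of the augmented Lagrangian is classical [12,13]. Normalizing a violating sequence while the penalty parameter tends to infinity is the usual way to prove the Finsler–Debreu lemma; see [2]. Describing the cone by its Lorentz quadratic form is standard, and Lemma 2.2 is a non-asymptotic version of the lower bound in the second subderivative formula of [5]. That sufficient conditions require only lower estimates of curvature has been stressed by Benko and Mehlitz [1] and by Mehlitz [10]. None of these results is invoked in our proofs.

We close the section with notation. We write $\nabla g$ and $\nabla h$ for Jacobians, $\mathbb B(x,\delta)$ for the closed ball, and $R_j:=\operatorname{diag}(1,-I_{m_j})$. For $a\in\mathcal K$, the normal cone is $N_{\mathcal K}(a):=\{v\mid\langle v,z-a\rangle\le0\ \ \forall z\in\mathcal K\}$, and the tangent cone $T_{\mathcal K}(a)$ is its polar. Thus $T_{\mathcal K}(a)$ is a closed cone containing $\mathcal K-a$. The *Lagrangian* and, for $c>0$, the *augmented Lagrangian* of (1) are

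$$L(x,\lambda,\mu):=f(x)+\langle\mu,h(x)\rangle-\langle\lambda,g(x)\rangle,$$

$$\mathcal L_c(x,\lambda,\mu):=f(x)+\langle\mu,h(x)\rangle+\frac c2\|h(x)\|^2+\frac c2\sum_{j=1}^J\left[\operatorname{dist}^2\Big(g_j(x)-\frac{\lambda_j}{c},\mathcal K_j\Big)-\Big\|\frac{\lambda_j}{c}\Big\|^2\right].$$

The *KKT conditions* at $(x^*,\lambda^*,\mu^*)$ are

$$\nabla_xL(x^*,\lambda^*,\mu^*)=0,\quad h(x^*)=0,\quad g(x^*)\in\mathcal K,\quad\lambda^*\in\mathcal K,\quad\langle\lambda^*,g(x^*)\rangle=0. \tag{2}$$

Since $\mathcal K$ is self-dual, the last three conditions are equivalent to $-\lambda^*\in N_{\mathcal K}(g(x^*))$.

**Definition 1.1** We call $(x^*,\lambda^*,\mu^*)$ a *local saddle point* of $\mathcal L_c$ if, for some $\delta>0$,

$$\mathcal L_c(x^*,\lambda,\mu)\le\mathcal L_c(x^*,\lambda^*,\mu^*)\le\mathcal L_c(x,\lambda^*,\mu^*)\quad\forall x\in\mathbb B(x^*,\delta),\ (\lambda,\mu)\in\mathbb{R}^p\times\mathbb{R}^l. \tag{3}$$

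We call it a *global saddle point* if these inequalities hold for all $x\in\mathbb{R}^n$.

## 2 On local saddle points

We begin with the slack form of $\mathcal L_c$.

**Lemma 2.1** *For all $(x,\lambda,\mu)$ and $c>0$,*

$$\mathcal L_c(x,\lambda,\mu)=\min_{z\in\mathcal K}\Big\{L(x,\lambda,\mu)+\langle\lambda,z\rangle+\frac c2\big(\|h(x)\|^2+\|g(x)-z\|^2\big)\Big\}. \tag{4}$$

*In particular, $\mathcal L_c$ is nondecreasing in $c$, and $\mathcal L_c(x,\lambda,\mu)\le f(x)$ whenever $x$ is feasible.*

*Proof* The sum in the definition of $\mathcal L_c$ is the minimum over $z\in\mathcal K$ of

$$\|g(x)-z-\lambda/c\|^2-\|\lambda/c\|^2=\|g(x)-z\|^2-\tfrac2c\langle\lambda,g(x)-z\rangle.$$

This gives (4), and with it the monotonicity in $c$. For feasible $x$, take $z=g(x)$. □

The next lemma is all that we need about the curvature of the cone.

**Lemma 2.2** *Let $Q\subset\mathbb{R}^{m+1}$ be the second-order cone and $R:=\operatorname{diag}(1,-I_m)$. If $a,b\in Q$, $a\ne0$ and $\langle a,b\rangle=0$, then*

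$$2\langle b,z\rangle\ge-\frac{b_1}{a_1}(z-a)^TR(z-a)\qquad\forall z\in Q.$$

*Proof* Put $\alpha:=b_1/a_1\ge0$. Since $\langle a_2,b_2\rangle=-a_1b_1$,

$$\|b_2+\alpha a_2\|^2=\|b_2\|^2-2b_1^2+\alpha^2\|a_2\|^2\le b_1^2-2b_1^2+b_1^2=0,$$

so $b=\alpha Ra$. Therefore

$$2\langle b,z\rangle+\alpha(z-a)^TR(z-a)=\alpha z^TRz+\langle b,a\rangle=\alpha\big(z_1^2-\|z_2\|^2\big)\ge0.\qquad\square$$

Let $(x^*,\lambda^*,\mu^*)$ satisfy (2), and let $B$ be the set of indices $j$ for which $g_j(x^*)$ is a nonzero boundary point of $\mathcal K_j$. For $w=(w_1,\dots,w_J)$ with $w_j\in\mathbb{R}^{m_j+1}$, define

$$q(w):=-\sum_{j\in B}\frac{(\lambda_j^*)_1}{(g_j(x^*))_1}\,w_j^TR_jw_j.$$

The sigma-term matrix $\mathcal H(x^*,\lambda^*)$ of [3,15] is, by definition, the symmetric matrix with

$$d^T\mathcal H(x^*,\lambda^*)d=q\big(\nabla g(x^*)d\big),$$

and the *critical cone* is

$$\mathcal C(x^*,\lambda^*):=\big\{d\ \big|\ \nabla h(x^*)d=0,\ \ \nabla g(x^*)d\in T_{\mathcal K}(g(x^*)),\ \ \langle\lambda^*,\nabla g(x^*)d\rangle=0\big\}.$$

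By self-duality, $\langle\lambda_j^*,z_j\rangle\ge0$ for every $j$ and every $z_j\in\mathcal K_j$. In particular, (2) forces $\langle\lambda_j^*,g_j(x^*)\rangle=0$ for each $j$. Applying Lemma 2.2 to the blocks $j\in B$ and summing, we get

$$2\langle\lambda^*,z\rangle\ge q\big(z-g(x^*)\big)\qquad\forall z\in\mathcal K. \tag{5}$$

We can now prove [15, Theorem 2.3], together with quadratic growth.

**Theorem 2.1** *Suppose that $(x^*,\lambda^*,\mu^*)$ satisfies the KKT conditions (2) and that*

$$d^T\nabla_{xx}^2L(x^*,\lambda^*,\mu^*)d+d^T\mathcal H(x^*,\lambda^*)d>0\qquad\forall d\in\mathcal C(x^*,\lambda^*)\setminus\{0\}. \tag{6}$$

*Then there are $c^*,\delta,\kappa>0$ such that, for every $c\ge c^*$,*

$$\mathcal L_c(x,\lambda^*,\mu^*)\ge f(x^*)+\kappa\|x-x^*\|^2\qquad\forall x\in\mathbb B(x^*,\delta), \tag{7}$$

*and $(x^*,\lambda^*,\mu^*)$ is a local saddle point of $\mathcal L_c$.*

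*Proof* By Lemma 2.1, it is enough to prove (7) for one value of $c$. Indeed, (7) then persists for larger $c$. Combined with $\mathcal L_c(x^*,\lambda,\mu)\le f(x^*)$, it gives $\mathcal L_c(x^*,\lambda^*,\mu^*)=f(x^*)$ and (3).

Write $\ell:=L(\cdot,\lambda^*,\mu^*)$, so that $\ell(x^*)=f(x^*)$ and $\nabla\ell(x^*)=0$. Suppose that (7) fails with $c=k$ and $\delta=\kappa=1/k$ for every $k\in\mathbb N$. By (4), there are $x^k$ and $z^k\in\mathcal K$ with $t_k:=\|x^k-x^*\|\le1/k$ and

$$\big[\ell(x^k)-\ell(x^*)\big]+\langle\lambda^*,z^k\rangle+\frac k2\big(\|h(x^k)\|^2+\|g(x^k)-z^k\|^2\big)<\frac{t_k^2}{k}. \tag{8}$$

The second and third terms on the left are nonnegative, so $t_k>0$. Along a subsequence, $(x^k-x^*)/t_k$ tends to a unit vector $d$, and Taylor's formula gives

$$\ell(x^k)-\ell(x^*)=\tfrac12t_k^2\,d^T\nabla^2\ell(x^*)d+o(t_k^2). \tag{9}$$

Hence both nonnegative terms in (8) are $O(t_k^2)$. Since $k\to\infty$ and $t_k\to0$,

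$$h(x^k)=o(t_k),\qquad g(x^k)-z^k=o(t_k),\qquad\langle\lambda^*,z^k\rangle=o(t_k).$$

The first relation gives $\nabla h(x^*)d=0$. The second gives

$$w^k:=\frac{z^k-g(x^*)}{t_k}\longrightarrow\nabla g(x^*)d,$$

and this limit lies in $T_{\mathcal K}(g(x^*))$ because every $w^k$ does. The third gives $\langle\lambda^*,\nabla g(x^*)d\rangle=\lim\langle\lambda^*,z^k\rangle/t_k=0$. Thus $d\in\mathcal C(x^*,\lambda^*)\setminus\{0\}$.

Finally, drop the third term of (8), and use (5) in the form $\langle\lambda^*,z^k\rangle\ge\frac12t_k^2q(w^k)$. Dividing by $t_k^2/2$ and passing to the limit with (9), we obtain

$$d^T\nabla^2\ell(x^*)d+q\big(\nabla g(x^*)d\big)\le0,$$

which contradicts (6). □

**Remark 2.1** No constraint qualification, strict complementarity or uniqueness of multipliers was used. The proof in [15] first lets $x\to x^*$ at a fixed $c$. At that stage the slack may differ from $g(x)$ at first order, so the second-order behaviour of the distance function must be determined. The second subderivative in [6] is likewise computed at a fixed $c$. In (8) the two limits are taken together. This forces $z^k=g(x^k)+o(t_k)$, which is enough precision to evaluate the quadratic form in (5).

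**Remark 2.2** Under the hypotheses of Theorem 2.1, the same argument gives uniform growth of the kind established in [6]: one choice of $c^*,\delta,\kappa$ makes (7) valid for all KKT multipliers at $x^*$ within distance $\delta$ of $(\lambda^*,\mu^*)$. If not, (8) holds with KKT multipliers $(\lambda^k,\mu^k)\to(\lambda^*,\mu^*)$ in place of $(\lambda^*,\mu^*)$. The right side of (9) is unchanged, because $\nabla_xL(x^*,\lambda^k,\mu^k)=0$ and $\nabla^2_{xx}L$ is jointly continuous. Moreover $\langle\lambda^k,w^k\rangle\to0$, and the coefficients of $q$ depend continuously on the multiplier. The same contradiction follows.

The following example shows how (5) compensates for negative curvature of the Lagrangian.

**Example 2.1** For $\theta>0$, minimize $x_1-x_2-\theta x_3^2$ subject to $x_1\ge\|(x_2,x_3)\|$ and $x_1-1=0$. The triple $x^*=(1,1,0)$, $\lambda^*=(1,-1,0)$, $\mu^*=0$ satisfies (2). Here $\ell(x)=-\theta x_3^2$, and the critical cone is the $x_3$-axis. Inequality (5) reads

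$$2(z_1-z_2)\ge(z_2-1)^2+z_3^2-(z_1-1)^2,$$

which is just $z_1^2\ge z_2^2+z_3^2$ rearranged. Condition (6) becomes $1-2\theta>0$. So Theorem 2.1 gives a local saddle point for $\theta<1/2$, although $\nabla^2\ell$ is negative definite on the critical cone.

## 3 On global saddle points

Let $S^*$ and $v^*$ be the solution set and the optimal value of (1). Put

$$\rho(x):=\|h(x)\|^2+\operatorname{dist}^2(g(x),\mathcal K),$$

and, for $\varepsilon>0$,

$$\Gamma(\varepsilon):=\{x\mid\|h(x)\|\le\varepsilon,\ \operatorname{dist}(g(x),\mathcal K)\le\varepsilon\},\qquad\Upsilon(\varepsilon):=\{x\mid f(x)\le v^*+\varepsilon\}.$$

The passage from local to global saddle points follows the compactness scheme of [15], which is also that of the localization principle in [4]. The simplification is that one estimate replaces [15, Lemmas 3.1 and 3.2].

**Lemma 3.1** *For all $(x,\lambda,\mu)$ and $c>0$,*

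$$\mathcal L_c(x,\lambda,\mu)\ge f(x)+\frac c4\rho(x)-\frac{\|\lambda\|^2+\|\mu\|^2}{c}.$$

*Proof* With $y:=(\mu,-\lambda)$ and $r:=(h(x),g(x)-z)$, the expression minimized in (4) is $f(x)+\langle y,r\rangle+\frac c2\|r\|^2$. Now use $\langle y,r\rangle\ge-\frac c4\|r\|^2-\frac1c\|y\|^2$ and $\|r\|^2\ge\rho(x)$. □

The next statement is [15, Theorem 3.1], with the standing assumption on $f$ from that paper made explicit.

**Theorem 3.1** *Suppose that $f$ is bounded below, $S^*\ne\emptyset$, and $\Gamma(\varepsilon_0)\cap\Upsilon(\varepsilon_0)$ is bounded for some $\varepsilon_0>0$. Let $(\lambda^*,\mu^*)$ be such that, for every $x^*\in S^*$, the triple $(x^*,\lambda^*,\mu^*)$ is a local saddle point of $\mathcal L_c$ for some $c>0$, which may depend on $x^*$. Then there is $c^*>0$ such that $(x^*,\lambda^*,\mu^*)$ is a global saddle point of $\mathcal L_c$ for all $x^*\in S^*$ and all $c\ge c^*$.*

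*Proof* It is enough to find $k$ with $\mathcal L_k(\cdot,\lambda^*,\mu^*)\ge v^*$ on $\mathbb{R}^n$. For then, if $c\ge k$ and $x^*\in S^*$, Lemma 2.1 gives

$$\mathcal L_c(x^*,\lambda,\mu)\le v^*\le\mathcal L_c(x,\lambda^*,\mu^*)\qquad\forall(x,\lambda,\mu),$$

and the choice $(x,\lambda,\mu)=(x^*,\lambda^*,\mu^*)$ shows that $v^*=\mathcal L_c(x^*,\lambda^*,\mu^*)$.

Suppose instead that for each $k\in\mathbb N$ there is $x^k$ with $\mathcal L_k(x^k,\lambda^*,\mu^*)<v^*$. By Lemma 3.1,

$$f(x^k)+\frac k4\rho(x^k)<v^*+\frac{\|\lambda^*\|^2+\|\mu^*\|^2}{k}.$$

Thus $\limsup f(x^k)\le v^*$ and, since $f$ is bounded below, $\rho(x^k)\to0$. So $x^k$ eventually lies in the bounded set $\Gamma(\varepsilon_0)\cap\Upsilon(\varepsilon_0)$, and a subsequence converges to some $\bar x$. By continuity, $\rho(\bar x)=0$ and $f(\bar x)\le v^*$, that is, $\bar x\in S^*$.

Choose $\bar c$ for which $(\bar x,\lambda^*,\mu^*)$ is a local saddle point of $\mathcal L_{\bar c}$. For large $k$ in the subsequence, Lemma 2.1 and (3) give

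$$v^*>\mathcal L_k(x^k,\lambda^*,\mu^*)\ge\mathcal L_{\bar c}(x^k,\lambda^*,\mu^*)\ge\mathcal L_{\bar c}(\bar x,0,0)=f(\bar x)=v^*,$$

a contradiction. □

**Remark 3.1** By Theorem 2.1, the hypothesis on $(\lambda^*,\mu^*)$ in Theorem 3.1 is satisfied whenever (2) and (6) hold with this multiplier at every point of $S^*$.

## References

1. Benko, M., Mehlitz, P.: Why second-order sufficient conditions are, in a way, easy – or – revisiting calculus for second subderivatives. J. Convex Anal. **30** (2023)
2. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
3. Bonnans, J.F., Ramírez, H.: Perturbation analysis of second-order cone programming problems. Math. Program. **104**, 205–227 (2005)
4. Dolgopolik, M.V.: Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property. J. Glob. Optim. **71** (2018). arXiv:1707.05747
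5. Hang, N.T.V., Mordukhovich, B.S., Sarabi, M.E.: Second-order variational analysis in second-order cone programming. Math. Program. **180** (2020). arXiv:1707.07766
6. Hang, N.T.V., Mordukhovich, B.S., Sarabi, M.E.: Augmented Lagrangian method for second-order cone programs under second-order sufficiency. J. Glob. Optim. **82** (2022). arXiv:2005.04182
7. Hang, N.T.V., Sarabi, E.: Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627 (2023)
8. Liu, Y.-J., Zhang, L.-W.: Convergence of the augmented Lagrangian method for nonlinear optimization problems over second-order cones. J. Optim. Theory Appl. **139**, 557–575 (2008)
9. Lourenço, B.F., Fukuda, E.H., Fukushima, M.: Optimality conditions for problems over symmetric cones and a simple augmented Lagrangian method. Math. Oper. Res. **43** (2018). arXiv:1701.05298
10. Mehlitz, P.: A simple proof of second-order sufficient optimality conditions in nonlinear semidefinite optimization. Optim. Lett. **18** (2024)
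11. Mohammadi, A., Mordukhovich, B.S., Sarabi, M.E.: Parabolic regularity in geometric variational analysis. Trans. Am. Math. Soc. **374** (2021). arXiv:1909.00241
12. Rockafellar, R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
13. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
14. Shapiro, A., Sun, J.: Some properties of the augmented Lagrangian in cone constrained optimization. Math. Oper. Res. **29**, 479–491 (2004)
15. Zhou, J., Chen, J.-S.: On the existence of saddle points for nonlinear second-order cone programming problems. J. Glob. Optim. **62**, 459–480 (2015)
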